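# Study on the optimal query exponent of smooth reparameterized objectives via multi-level gradient recycling

Claude

*Autonomous unpublished manuscript*

## Abstract

Monte Carlo variational inference minimizes an expectation $F(\lambda)=\mathbb E f(\lambda,\xi)$ using reparameterized gradients. Because the algorithm supplies the noise $\xi$ itself, it can combine accurate integration rules with gradients recycled from past iterates. We ask how far this can reduce the cost of finding an $\varepsilon$-stationary point.

Let $\xi$ be Gaussian of fixed dimension $s$. Suppose that $F$ has a bounded initial gap and bounded derivatives of orders two to four. Suppose also that the initial gradient and the difference quotients of the gradient have $r$ derivatives in $\xi$, with at most exponential growth. We prove that the randomized query complexity of this black-box class, in the worst case over the parameter dimension, is $\varepsilon^{-\chi+o(1)}$, where

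$$\chi=\max\Big\{\frac53,\ \frac{4+2\nu}{3},\ 2\nu\Big\},\qquad \nu=\frac{2s}{2r+s}.$$

The exponent is below that of exact gradient descent precisely when $s<2r$. It equals the optimal exact-gradient exponent $5/3$ precisely when $3s\le 2r$. Between these thresholds lies a regime in which the cost is set by integrating curvature. The upper bound uses gradients only and has no dependence on the parameter dimension.

# 1 Introduction

## 1.1 The Cost of Monte Carlo Variational Inference

Monte Carlo variational inference (MCVI) replaces the gradient of the evidence lower bound (ELBO) by a sample average. Fujisawa [11] and Fujisawa and Sato [12] proposed to telescope the reparameterized gradient along the optimization path, in the manner of multi-level Monte Carlo. Their aim was an estimator that stays accurate while the sample size per step falls. They also suggested combining it with randomized quasi-Monte Carlo (RQMC) sampling.

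Behind this proposal is a basic question: *when can MCVI be as cheap as optimization with exact gradients, and what must it cost otherwise?*

Two benchmarks frame the question. With independent samples of bounded variance, recursive estimators need order $\varepsilon^{-3}$ gradients [10], and higher-order smoothness does not improve this [1]. With exact gradients and a Lipschitz third derivative, $\tilde O(\varepsilon^{-5/3})$ gradients suffice [6].

## 1.2 Contribution

We answer the question for the class defined in Section 2.1.

| Noise dimension | Optimal exponent | Dominant cost |
|---|---|---|
| $s\le 2r/3$ | $5/3$ | optimization |
| $2r/3\le s\le 2r$ | $(4+2\nu)/3$ | integrating curvature at each step |
| $s\ge 2r$ | $2\nu$ | integrating a gradient far from the start |

The upper bound (Theorem 3.1) accepts any integration rule. If a rule has error $O(N^{-1/\nu})$ with $N$ points on the relevant integrands, the same formula applies. For example, the rate $N^{-3/2}$ gives the exponent $16/9$.

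The lower bound (Theorem 3.2) covers all randomized algorithms that query values and gradients at noise points of their choice. It survives any fixed amount of additional smoothness in $\lambda$. For $s<2r$, it also survives a uniform bound on the gradient noise.

Our constants depend on $r$ and $s$. The lower bound uses a very large parameter dimension and concerns the whole black-box class. A particular variational family may be easier.

## 1.3 Organization

Section 2 gives the setting and related work. Section 3 derives the algorithm and states the theorems. Section 4 contains the proofs, and Section 5 concludes.

# 2 Background and Related Work

## 2.1 Background

Let $\xi\sim\mathcal N(0,I_s)$ and $\lambda\in\mathbb R^d$. Write

$$F(\lambda)=\mathbb Ef(\lambda,\xi),\qquad g_\lambda(\xi)=\nabla_\lambda f(\lambda,\xi),\qquad \nabla F(\lambda)=\mathbb Eg_\lambda(\xi).$$

In MCVI, $F$ is the negative ELBO and $f=\log q(\mathbf z|\lambda)-\log p(\mathbf x,\mathbf z)$ at $\mathbf z=\mathcal T(\xi;\lambda)$. The vector $\lambda$ may include network weights and model parameters, so $d$ can be far larger than $s$.

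**Assumption 2.1** (Smooth Objective). *$F$ is $C^4$, $\|D^aF\|\le1$ for $a=2,3,4$, and $F(0)-\inf F\le1$.*

**Assumption 2.2** (Smoothness in the Noise). *For an integer $r\ge1$, each $g_\lambda$ is $C^r$, and for $0\le b\le r$,*

$$\|D_\xi^bg_0(\xi)\|\le e^{\|\xi\|},\qquad \|D^b_\xi(g_\lambda-g_{\lambda'})(\xi)\|\le e^{\|\xi\|}\|\lambda-\lambda'\|.$$

Other constants reduce to these by scaling $f$. No uniform bound on the variance is assumed.

A *query* $(\lambda,\xi)$ returns $f(\lambda,\xi)$ and $g_\lambda(\xi)$. Let $Q(\varepsilon)$ be the least budget with which, for every $d$, some randomized algorithm finds $\hat\lambda$ with $\|\nabla F(\hat\lambda)\|\le\varepsilon$, with probability at least $2/3$, for every $f$ satisfying both assumptions.

**Definition 2.1** (Integration Exponent). *We say that $f$ admits a rule of exponent $\nu\in(0,2]$ if, for every $\theta>0$ and $\lambda\ne\lambda'$, the means of $g_0$ and of $(g_\lambda-g_{\lambda'})/\|\lambda-\lambda'\|$ can be estimated with root mean square error $\theta$ from at most $C(1+\theta^{-\nu})$ queries.*

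## 2.2 Related Work

**Recycling and sampling.** The estimator of [11, 12] is a recursion of SARAH type [15] without restarts. Its old errors persist. For $f=(\lambda+\xi)^2/2$, every recycled difference is exact, so the error of the first batch remains forever. The variance bound in [11, Lemma 3.3] controls only the newest term. We use a binary tree of differences instead, an idea from private optimization [2]. Buchholz et al. [5] introduced RQMC to MCVI, with a gradient-descent analysis. The optimal integration rate $N^{-1/2-r/s}$ is due to Bakhvalov [4]. Paing and Jacot [16] study multi-level oracles for convex problems.

**Acceleration.** The alternative between fast convergence and negative curvature comes from Carmon et al. [6]. Nesterov [14] controls third derivatives by the Hessian and the fourth derivative in the convex case. We use a local version of that idea. Our linear solver nests shift-and-invert preconditioning [13] with classical iterative refinement.

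**Lower bounds.** Carmon et al. [7, 8] introduced the chain potentials and radial truncations that we adapt. They proved $\Omega(\varepsilon^{-8/5})$ for deterministic gradient methods under arbitrary smoothness. Chains with long quadratic blocks give sharp noiseless bounds in Zhou [20] and, for randomized methods with a Lipschitz Hessian, in Zhang et al. [19]. Peng et al. [17] spread hidden directions over the components of a finite sum. Our information recursion follows the approach of Simchowitz et al. [18] to spiked random matrices.

We know of no earlier determination of the exponent for Assumptions 2.1 and 2.2. The proofs below use none of these complexity results.

## 2.3 Notation

Norms are Euclidean norms or the induced multilinear operator norms. We write $\Theta[v^b]=\Theta[v,\dots,v]$ and $\bar\nu=\max\{\nu,1/2\}$. Constants $c,C$ never depend on $d$ or $\varepsilon$, and $\varepsilon$ is sufficiently small.

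# 3 Multi-level Recycling of Gradients and Curvature

## 3.1 Key Idea

We take steps of length $\ell\asymp\varepsilon^{1/3}$, each decreasing $F$ by $\ell^4$. A step needs curvature to accuracy $\ell^2$, and one Hessian-vector product of that accuracy costs about $\ell^{-2\nu}$ queries. An ordinary accelerated solver would use about $\ell^{-1}$ products. We arrange the products in levels so that the two costs essentially *add*. Gradients are then carried between steps by a second multi-level structure.

## 3.2 Algorithm Derivation

**Lemma 3.1** (Gaussian Integration). *Under Assumption 2.2, $f$ admits a rule of exponent $\nu=2s/(2r+s)$.*

From now on, assume Assumption 2.1 and a rule of exponent $\nu$. Repeat the rule $O(\log(1/\varepsilon))$ times at accuracy $\theta/6$, and keep an estimate lying within $2\theta/3$ of more than half of the estimates. The error is then at most $\theta$, except with probability $\varepsilon^6$. This gives two primitives, each costing $O((1+\theta^{-\nu})\log(1/\varepsilon))$ queries.

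- $\mathsf{Diff}(\lambda,\lambda',\theta)$ estimates $\nabla F(\lambda)-\nabla F(\lambda')$ within $\theta\|\lambda-\lambda'\|$.
- $\mathsf{Hess}(v,\theta)$ estimates $Hv$ within $\theta\|v\|$, where $H=\nabla^2F(\lambda)$ at the current point. It returns $\mathsf{Diff}(\lambda+tv,\lambda,\theta/2)/t$ with $t=\theta/\|v\|$.

The next three lemmas assume that all calls are accurate. Fix $\eta\in(0,1/2]$ and a large absolute constant $A$, and put

$$\ell=\big(\varepsilon/(A+3)\big)^{1/3},\qquad \mu=A\ell^2.$$

Call $u\neq0$ *$\delta$-negative* if $\langle u,Hu\rangle\le-\delta\|u\|^2/2$.

**Lemma 3.2** (Multi-level Solver). *There is a procedure $\mathsf{Solve}(b)$ that, for $b\ne0$, returns either a $\mu$-negative vector or a vector $z$ with*

$$\|(H+\mu I)z-b\|\le\ell^2\|z\|.$$

*It uses $O(\ell^{-2(\bar\nu+\eta)}\log^2(1/\varepsilon))$ queries.*

Let $B=D^3F(\lambda)$ and $\phi(u)=\langle\nabla F(\lambda),u\rangle+\frac12H[u^2]+\frac16B[u^3]$. Suppose that we hold $\hat g$ with $\|\hat g-\nabla F(\lambda)\|\le\ell^3$.

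**Lemma 3.3** (Probing a Subspace). *There are an absolute constant $c_0\ge1$ and a procedure $\mathsf{Probe}(W)$, for $\dim W\le3$, using $O(\ell^{-2\nu}\log(1/\varepsilon))$ queries. It either finds a* descent, *meaning $\|u\|\le\ell$ and $F(\lambda+u)\le F(\lambda)-\ell^4$, or certifies*

$$\phi(u)\ge-3c_0\ell^4\quad\text{for all }u\in W,\ \|u\|\le\ell.\tag{3.1}$$

**Algorithm 1** ($\mathsf{Step}(\lambda,\hat g)$). Set $h_0=z_{-1}=0$ and $b_0=\hat g$. For $k=0,1,\dots$:

1. If $\|b_k\|\le\ell^3$, return $\lambda+h_k$ as the final answer.
2. Call $\mathsf{Solve}(-b_k)$. If it returns a $\mu$-negative vector, probe its span and return the descent found. Otherwise call the result $z_k$.
3. Probe $W_k=\operatorname{span}(h_k,z_{k-1},z_k)$. If a descent is found, return it.
4. Set $h_{k+1}=h_k+z_k$ and $b_{k+1}=b_k+\mu z_k+\mathsf{Diff}(\lambda+h_{k+1},\lambda+h_k,\ell^2)$.

**Lemma 3.4** (One Step). *Algorithm 1 stops after $O(\log(1/\varepsilon))$ rounds. It returns a descent or a point with $\|\nabla F\|\le\varepsilon$.*

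**Algorithm 2** (Multi-level MCVI). Put $K=\lfloor\log_2\ell^{-4}\rfloor+2$ and $\lambda_0=0$. Estimate $\nabla F(0)$ within $\ell^3/K$ by $\hat g_0$. For $t=1,2,\dots$:

1. Run $\mathsf{Step}(\lambda_{t-1},\hat g_{t-1})$. Stop if it gives a final answer. Otherwise set $\lambda_t=\lambda_{t-1}+u$, where $u$ is the descent.
2. Let $2^j$ be the largest power of two dividing $t$, and set
$$\hat g_t=\hat g_{t-2^j}+\mathsf{Diff}(\lambda_t,\lambda_{t-2^j},2^{-j}\ell^2/K).$$

The four lemmas are proved in Sections 4.1–4.4.

## 3.3 Theoretical Analysis

Write $\chi(\nu)=\max\{5/3,(4+2\nu)/3,2\nu\}$.

**Theorem 3.1** (Upper Bound). *Suppose that Assumption 2.1 holds and that $f$ admits a rule of exponent $\nu$. For every $\eta\in(0,1/2]$, Algorithm 2 finds an $\varepsilon$-stationary point with probability at least $1-\varepsilon$ within $C_\eta\varepsilon^{-\chi(\nu)-\eta}$ gradient queries.*

*Proof.* See Section 4.5. □

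**Theorem 3.2** (Lower Bound). *Fix integers $r,s\ge1$ and $p\ge4$, and let $\nu=2s/(2r+s)$. Then*

$$Q(\varepsilon)\ge c\,\varepsilon^{-\chi(\nu)}\log^{-C}(1/\varepsilon).$$

*This remains true on the subclass with $\|D^a_\lambda D^b_\xi f\|\le1$ for all $2\le a\le p$ and $0\le b\le r$. If $s<2r$, one may also require $\|g_\lambda(\xi)-\nabla F(\lambda)\|\le1$ everywhere.*

*Proof.* See Sections 4.6–4.9. □

Together with Lemma 3.1, these theorems give the main result.

**Theorem 3.3** (Optimal Exponent). *For all integers $r,s\ge1$,*

$$\lim_{\varepsilon\to0}\frac{\log Q(\varepsilon)}{\log(1/\varepsilon)}=\chi\Big(\frac{2s}{2r+s}\Big).$$

# 4 Proofs

## 4.1 Proof of Lemma 3.1

We apply Bakhvalov's control-variate construction on a stretched grid. Let $\varphi$ be one of the integrands in Definition 2.1, so that $\|D^r\varphi(\xi)\|\le e^{\|\xi\|}$. Fix an integer $m\ge1$.

For $t\in\mathbb R$, round $t/(1+|t|)$ toward zero to a multiple $u$ of $1/m$, and set $c(t)=u/(1-|u|)$. Then $c$ takes $2m-1$ values, $|c(t)|\le|t|$, and $|t-c(t)|\le(1+|t|)^2/m$. Apply $c$ to vectors coordinatewise.

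Let $I\varphi(\xi)$ be the value at $\xi$ of the tensor Lagrange interpolant of $\varphi$ on $c(\xi)+m^{-1}\{0,\dots,r-1\}^s$. Interpolation reproduces the Taylor polynomial of degree $r-1$ at $c(\xi)$. Its basis functions at $\xi$ are bounded by a polynomial in $\|\xi\|$, uniformly in $m$. Hence

$$\|\varphi(\xi)-I\varphi(\xi)\|\le Cm^{-r}(1+\|\xi\|)^Ce^{\|\xi\|}.$$

The mean $\mathbb EI\varphi$ is a fixed linear combination of $O(m^s)$ values of $\varphi$. Add to it the average of $m^s$ independent samples of $\varphi-I\varphi$. The mean square error is at most $Cm^{-2r-s}$, whatever $d$ is. Taking $m=\lceil C\theta^{-2/(2r+s)}\rceil$ proves the claim. □

## 4.2 Proof of Lemma 3.2

Fix a constant $R\ge2$, and put

$$J=\lceil8\sqrt R\rceil+1,\qquad \tau'=\frac1{216R},\qquad \tau=\frac{\tau'}{\sqrt J}.$$

We first construct $\mathsf S(\delta,b)$, which returns a $\delta$-negative vector or a vector $z$ with $\|(H+\delta I)z-b\|\le\tau\|b\|$.

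If $\delta\ge1/\tau$, return $b/\delta$. Otherwise recurse with $\delta'=R\delta$. A $\delta'$-negative vector is also $\delta$-negative, so any such vector is returned at once.

**Reducing the residual by a factor four.** Normalize $\|b\|=1$ and set $v_1=b$. For $j=1,\dots,J$, let $z_j=\mathsf S(\delta',v_j)$. Let $v_{j+1}$ be the normalized component of $z_j$ orthogonal to $v_1,\dots,v_j$, stopping early if this component vanishes.

Collect the inputs $v_j$ and outputs $z_j$ as columns of $V$ and $Z$, and put $G=(\delta'-\delta)Z$. Then

$$(H+\delta'I)Z=V+\mathcal E,\qquad \|\mathcal E\|_{\rm F}\le\tau'.\tag{4.1}$$

Suppose that $\|G\|>1-1/(4R)$. Let $y$ be a unit top right singular vector of $G$, and let $u=Zy$. By (4.1),

$$\langle u,(H+\delta'I)u\rangle\le(1+\tau')\|u\|\le\frac{(1+\tau')(1-1/R)}{1-1/(4R)}\,\delta'\|u\|^2\le\Big(\delta'-\frac\delta2\Big)\|u\|^2.$$

Thus $u$ is $\delta$-negative, and we return it.

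Otherwise, $S=V^\top G$ is upper Hessenberg with $\|S\|\le1-1/(4R)$. Multiplying (4.1) by $G^\top$ shows that $S^\top+G^\top\mathcal E$ is symmetric. Therefore $\|S-S^\top\|_{\rm F}\le2\tau'$.

Let $S_0$ be the symmetric matrix with the same lower triangle as $S$. It is tridiagonal, $\|S-S_0\|\le2\tau'$, and $\|S_0\|\le\beta:=1-1/(8R)$. Define a polynomial $\pi$ of degree $J-2$ by

$$1-(1-t)\pi(t)=\frac{\mathrm{Ch}_{J-1}(t/\beta)}{\mathrm{Ch}_{J-1}(1/\beta)},$$

where $\mathrm{Ch}_j$ is the Chebyshev polynomial. Since $\mathrm{Ch}_j(1+x)\ge1+j^2x$ for $x\ge0$, the right side is at most $1/8$ in absolute value on $[-\beta,\beta]$. Consequently $y=\pi(S_0)e_1$ satisfies $\|y\|\le9R$.

We have $Gy=VSy$. Indeed, after an early stop the range of $Z$ lies in that of $V$. Otherwise, tridiagonality gives $y_J=0$. It follows that

$$\|(H+\delta I)Zy-b\|=\big\|V[(I-S)y-e_1]+\mathcal Ey\big\|\le\tfrac18+27R\tau'=\tfrac14.$$

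Also $\|Zy\|\le9R/(\delta'-\delta)\le18/\delta$.

**Refinement.** Start from $b^{(0)}=b$. Apply the preceding step to $b^{(i)}$, obtaining $z^{(i)}$, and set

$$b^{(i+1)}=b^{(i)}-\delta z^{(i)}-\mathsf{Hess}(z^{(i)},\tau\delta/72).$$

The product has error at most $\tau\|b^{(i)}\|/4$, so $\|b^{(i+1)}\|\le\|b^{(i)}\|/2$. After $I_0=\lceil\log_2(2/\tau)\rceil$ rounds, the true residual of $\sum_iz^{(i)}$ is at most

$$\|b^{(I_0)}\|+\frac\tau4\sum_i\|b^{(i)}\|\le\tau\|b\|.$$

This defines $\mathsf S$. For $\delta<1/\tau$, its cost satisfies

$$\mathcal C(\delta)\le I_0J\,\mathcal C(R\delta)+C_R\,\delta^{-\nu}\log(1/\varepsilon).$$

Since $I_0J=O(\sqrt R\log R)$, we can choose $R$ with $I_0J\le R^{\bar\nu+\eta}/2$. Induction gives $\mathcal C(\delta)\le C_\eta\delta^{-\bar\nu-\eta}\log(1/\varepsilon)$.

**An error relative to $\|z\|$.** To define $\mathsf{Solve}(b)$, start from $z=0$ and compute

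$$\hat e=b-\mu z-\mathsf{Hess}(z,\ell^2/16).$$

If $\|\hat e\|\le\ell^2\|z\|/2$, return $z$, which has the required accuracy. Otherwise call $\mathsf S(\mu,\hat e)$. Return its result if it is reported as $\mu$-negative. If not, add it to $z$ and repeat.

Let $e$ be the true residual. In a round that does not stop, $\|e-\hat e\|\le\|\hat e\|/8$. The next true residual is therefore at most $\|\hat e\|/4\le\|e\|/2$. Once $\|e\|\le\ell^2\|b\|/12$, the inequality $\|b\|\le\|e\|+2\|z\|$ gives $\|z\|\ge\|b\|/3$, and the stopping test succeeds. Thus $O(\log(1/\varepsilon))$ rounds suffice. □

## 4.3 Proof of Lemma 3.3

Use orthonormal coordinates on $W$. At each grid point $u$ with coordinates in $\{-\ell/2,0,\ell/2\}$, compute $\hat g+\mathsf{Diff}(\lambda+u,\lambda,\ell^2)$. This is within $3\ell^3$ of $\nabla\phi(u)$.

Since $\nabla\phi$ is quadratic, the tensor interpolant $\hat G$ of these values is within $C\ell^3$ of $\nabla\phi$ on the ball of radius $\ell$ in $W$. Hence, on that ball,

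$$\hat\phi(u)=\int_0^1\langle\hat G(tu),u\rangle\,dt$$

is within $c_0\ell^4$ of both $\phi(u)$ and $F(\lambda+u)-F(\lambda)$, for an absolute $c_0\ge1$. If $\min\hat\phi\le-2c_0\ell^4$, a minimizer is a descent. Otherwise (3.1) holds. □

## 4.4 Proof of Lemma 3.4

Put $\Delta=3c_0\ell^4$, $P=H+\mu I$, and $\sigma=\ell\sqrt{\mu/2}$.

**Consequences of the certificate.** Suppose that $W$ satisfies (3.1). Applying it to $\pm u$ gives

$$\big|\langle\nabla F(\lambda),u\rangle+\tfrac16B[u^3]\big|\le\tfrac12H[u^2]+\Delta\qquad(u\in W,\ \|u\|\le\ell).\tag{4.2}$$

In particular, $H[u^2]\ge-6c_0\ell^2\|u\|^2$ on $W$. For $A>12c_0$, the space $W$ therefore contains no $\mu$-negative vector. This justifies line 2 of Algorithm 1.

Moreover, $\|u\|_P=P[u^2]^{1/2}$ is a norm on $W$, with $\|u\|\le\sqrt{2/\mu}\,\|u\|_P$. If $\|u\|_P\le\sigma$, we may apply (4.2) to $u$ and to $u/2$. With $Y=\|u\|_P^2/2+\Delta$, this yields

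$$|\langle\nabla F(\lambda),u\rangle|\le3Y,\qquad |B[u^3]|\le24Y.$$

Take $\|u\|_P=\sqrt\Delta\le\sigma$ in the first inequality and $\|u\|_P=\sigma$ in the second. Homogeneity and polarization give, on $W$,

$$|\langle\nabla F(\lambda),u\rangle|\le5\sqrt\Delta\,\|u\|_P,\qquad |B[u,v,w]|\le\frac{162}\sigma\|u\|_P\|v\|_P\|w\|_P.\tag{4.3}$$

**Contraction.** Suppose that no descent has been found. We show by induction that

$$\|z_k\|_P\le8\sqrt\Delta\;2^{-k}.\tag{4.4}$$

Write $Pz_k=-b_k+e_k$, where $\|e_k\|\le\ell^2\|z_k\|$. For $k=0$, taking the inner product with $z_0$ and using (4.3) gives

$$\|z_0\|_P^2\le6\sqrt\Delta\,\|z_0\|_P+(2/A)\|z_0\|_P^2.$$

This proves the base case.

Assume (4.4) through $k$. Successive triangle inequalities in $W_0,\dots,W_k$ bound $\|h_k\|_P$ and $\|h_{k+1}\|_P$ by $16\sqrt\Delta$. Also, for large $A$,

$$\sum_{i\le k}\|z_i\|\le16\ell\sqrt{6c_0/A}\le\ell.$$

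Put $\bar h=(h_k+h_{k+1})/2$. Taylor's formula for the Hessian gives

$$b_{k+1}=B[\bar h,z_k,\cdot]+e_k',\qquad \|e'_k\|\le3\ell^2\|z_k\|.\tag{4.5}$$

The vectors $\bar h,z_k,z_{k+1}$ all lie in $W_{k+1}$. Pairing the equation for $z_{k+1}$ with $z_{k+1}$ and using (4.3), we obtain

$$(1-2/A)\|z_{k+1}\|_P\le\big(2592\sqrt{6c_0/A}+6/A\big)\|z_k\|_P.$$

A sufficiently large absolute $A$ makes the contraction factor at most $1/2$. This proves (4.4).

**Termination.** By (4.4) and (4.5), $\|b_{k+1}\|\le4\ell^22^{-k}$. Thus the algorithm stops within $O(\log(1/\varepsilon))$ rounds. By the definition of $b_k$,

$$\|b_k-\nabla F(\lambda+h_k)-\mu h_k\|\le\ell^3+\ell^2\sum_{i<k}\|z_i\|\le2\ell^3.$$

A final answer therefore has gradient norm at most $(A+3)\ell^3=\varepsilon$. □

## 4.5 Proof of Theorem 3.1

Suppose that all calls are accurate. Each difference in Algorithm 2 spans a distance at most $2^j\ell$, so its error is at most $\ell^3/K$. For $t\le\ell^{-4}$, the vector $\hat g_t$ is a sum of at most $K$ estimates. Thus Lemma 3.4 applies at every step. There are at most $\ell^{-4}$ descents.

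Up to logarithmic factors, the calls to Algorithm 1 cost $\ell^{-4-2\bar\nu-2\eta}$. To the same precision, the gradient estimates cost

$$\ell^{-3\nu}+\sum_{2^j\le\ell^{-4}}2^{-j}\ell^{-4}(2^j\ell^{-2})^\nu=\tilde O(\ell^{-4-2\nu}+\ell^{-6\nu}).$$

The total is at most $C_\eta\varepsilon^{-\chi(\nu)-\eta}$. We halt the algorithm if it exceeds this budget. There are at most $C_\eta\varepsilon^{-9/2}$ calls, each with conditional failure probability at most $\varepsilon^6$. A union bound finishes the proof. □

## 4.6 The Hard Instances

The instances are chains of long quadratic segments connected at quartic joints. A joint must be polynomial near the origin, since a flat gate would have excessive higher derivatives. Random tensors will conceal what these polynomials leak.

**Variables.** Fix integers $k\ge2$, $T\ge k^3$, $m\ge1$, and a real $\varrho\ge7$. Put

$$n=m^s,\quad N=(T+1)k-1,\quad \gamma=c_1k^{-2},\quad \gamma'=\gamma\varrho^{-4},\quad R=C_1\sqrt{kT}.$$

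Here $c_1$ is a small absolute constant and $C_1$ a large one.

Let $x=(x_1,\dots,x_N)$ with $x_i\in\mathbb R^\kappa$. The sites $k,2k,\dots,Tk$ are the *joints*. Set $y_i=x_i$ at joints and $y_i=\sqrt k\,x_i$ elsewhere.

**Truncation.** Fix a smooth concave function $\varsigma$ on $[0,\infty)$ that equals the identity on $[0,1]$ and is constant on $[2,\infty)$. Define

$$\rho_a(v)=a\,\varsigma(\|v\|/a)\,v/\|v\|.$$

This map is the identity on the ball of radius $a$. In every dimension, it satisfies $\|\rho_a\|\le2a$ and $\|D^j\rho_a\|\le C_ja^{1-j}$. By concavity,

$$D\rho_a(v)v=\vartheta\rho_a(v)\quad\text{for some }\vartheta\in[0,1].\tag{4.6}$$

**Noise cells.** Divide $[0,1]^s$ into $n$ equal cubes. Place a rescaled smooth bump $\psi_j$ inside cube $j$, normalized so that $\mathbb E\psi_j=1/n$. Then $\|D^b\psi_j\|\le Cm^b$ for $b\le r$. If $m=1$, take $\psi_1\equiv1$ instead.

**Random data.** Draw independent uniform unit vectors $u_1,\dots,u_N$. Draw matrices $W_{ij}$ and order-$b$ tensors $W_i^{(b)}$, $b=3,4$, with independent $\mathcal N(0,1/\kappa)$ entries. For $i<N$, $j\le n$, and for joints $i$, respectively, set

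$$\Theta_{ij}=u_i\otimes u_{i+1}+\gamma\sqrt n\,W_{ij},\qquad \Theta_i^{(b)}=u_i^{\otimes b}+\gamma'W_i^{(b)}.$$

With $\hat y=\rho_R(y)$, define

$$\begin{aligned}\bar f(x,\xi)={}&k\|y\|^2-k\langle u_1,y_1\rangle-k\sum_{j\le n}\psi_j(\xi)\sum_{i<N}\Theta_{ij}[\hat y_i,\hat y_{i+1}]\\&+\sum_{i\ \rm joint}\Big(\tfrac12\|y_i\|^2+9\Theta_i^{(4)}[\rho_\varrho(y_i)^4]-12\Theta_i^{(3)}[\rho_\varrho(y_i)^3]\Big).\end{aligned}\tag{4.7}$$

Let $\bar F=\mathbb E_\xi\bar f$ and $\bar W_i=n^{-1/2}\sum_jW_{ij}$. Let $\mathcal G$ be the event that all $W_{ij}$, $\bar W_i$ and $W_i^{(b)}$ have operator norm at most a large absolute constant. Their values at fixed unit vectors are $\mathcal N(0,1/\kappa)$. A union bound over $1/8$-nets therefore gives $\Pr(\mathcal G)\to1$ as $\kappa\to\infty$.

## 4.7 Stationarity Forces the Last Joint

**Lemma 4.1.** *On $\mathcal G$, we have $\bar F(0)-\inf\bar F\le CT$. Moreover, $\|\nabla\bar F(x)\|\le10^{-3}$ implies*

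$$\langle u_{Tk},x_{Tk}\rangle\ge1/2,\qquad \|x_{Tk}\|\le7.\tag{4.8}$$

*Proof.* Write $y_i=t_iu_i+y_i^\perp$, and put $\Upsilon(t)=9t^4-12t^3$. Then $\Upsilon\ge-3$ and $t\Upsilon'(t)\ge-36$. At each joint, the terms involving $W_i^{(b)}$ have value, gradient and radial derivative at most $C\gamma$ in norm.

**Step 1: a global bound.** For $\omega\in[0,1]$, define

$$\mathcal Q_\omega(y)=k\|y\|^2-k\omega\sum_{i<N}\big(t_it_{i+1}+\gamma\bar W_i[y_i,y_{i+1}]\big)+\tfrac12\sum_{i\ \rm joint}\|y_i\|^2.$$

For $\omega=1$, omitting the $\bar W_i$, this is at least

$$\frac k2\sum_{i<N}(t_i-t_{i+1})^2+k\|y^\perp\|^2+\frac12\sum_{i\ \rm joint}t_i^2.$$

Every segment meets a joint $i'$, and its sites satisfy $t_i^2\le2t_{i'}^2+2k\sum(t_l-t_{l+1})^2$, with the sum over that segment. The last display is thus at least $c\|y\|^2/k$.

The $\bar W_i$ contribute at most $Ck\gamma\|y\|^2$, which is absorbed when $c_1$ is small. Since $\mathcal Q_\omega$ is affine in $\omega$, we obtain $\mathcal Q_\omega(y)\ge c\|y\|^2/k$ throughout $[0,1]$.

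By (4.6), both $\bar F(x)$ and $\langle\nabla\bar F(x),x\rangle$ are now at least

$$c\|y\|^2/k-k\|y\|-CT.$$

As $\bar F(0)=0$ and $T\ge k^3$, the gap bound follows. If $\|\nabla\bar F(x)\|\le10^{-3}$, then $\|x\|\le\|y\|$ gives $\|y\|\le C\sqrt{kT}<R$. So $\rho_R$ is inactive at such a point.

**Step 2: bounds on individual sites.** Put $t_0=1$, $t_{N+1}=0$, and $z_j=t_{jk}$ for $0\le j\le T+1$. Let

$$M=\max\{1,\max_i\|y_i\|\},\qquad M_0=\max\{1,\max_{i\ \rm joint}\|y_i\|\}.$$

Let $G_i$ be $\nabla_{y_i}\bar F$ with all Gaussian terms omitted. The omitted part has norm at most $Ck\gamma M$. By Cauchy–Schwarz and a small choice of $c_1$, each joint $jk$ satisfies

$$\sum_{|i-jk|<k}\|G_i\|\le\sqrt3\cdot10^{-3}+Ck^2\gamma M\le\zeta:=10^{-3}(2+M).$$

Away from joints,

$$G_i=k\big[(2t_i-t_{i-1}-t_{i+1})u_i+2y_i^\perp\big].$$

The Dirichlet Green function of a segment is at most $k/4$. Hence $t_i$ is within $\zeta$ of the linear interpolant of the endpoint values, and $\|y_i^\perp\|\le\zeta$. Thus $M\le M_0+2\zeta$.

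At a joint $jk$, write $u=u_{jk}$ and $v=y_{jk}$. Add $u\sum_{0<|i-jk|<k}(1-|i-jk|/k)\langle u_i,G_i\rangle$ to $G_{jk}$. Summation by parts gives

$$\Big\|(3z_j-z_{j-1}-z_{j+1})u+(2k+1)v^\perp+\nabla_v\Upsilon\big(\langle u,\rho_\varrho(v)\rangle\big)\Big\|\le\zeta.\tag{4.9}$$

If $M_0>1$, choose a joint with $\|v\|=M_0$ and pair (4.9) with $v$. Using (4.6), we get $M_0^2\le36+\zeta M_0$. In all cases, therefore, $M\le6+3\zeta$. This implies $M<7$ and $\zeta<1/100$, so $\rho_\varrho$ is also inactive.

**Step 3: propagation.** Equation (4.9) now gives

$$|3z_j-z_{j-1}-z_{j+1}+36z_j^2(z_j-1)|\le\zeta.$$

At a negative minimum $z_j$, the expression inside the absolute value is at most $z_j$. Hence every $z_j\ge-\zeta$.

If $z_{j-1}\ge1/2$ and $z_j<1/2$ for some $1\le j\le T$, then

$$\tfrac12-2\zeta\le3z_j-18z_j^2\le\tfrac18,$$

which is impossible. Since $z_0=1$, induction gives $z_T\ge1/2$. □

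## 4.8 Information Travels Slowly

Put

$$\alpha=\frac1{\gamma^2n},\qquad \theta=\min\Big\{\alpha\gamma'^2,\frac1{200}\Big\},\qquad L=\Big\lfloor\frac{k}{2\log(1+27\alpha)}\Big\rfloor.$$

**Lemma 4.2.** *Suppose that $L\ge1$ and $\kappa\ge2TLe^N$. An algorithm making fewer than $TL$ queries to the random function $\bar f$ outputs a point satisfying (4.8) with probability at most $T^2Le^{1-k/2}/\theta$.*

*Proof.* Fix the algorithm's random seed, count its output as a last query, and give it $u_1$ for free.

**Step 1: a stronger oracle.** Let $K_i(t)$ be the span of the $i$th blocks of the first $t$ queries. Put $c_i(t)=\|\Pi_{K_i(t)}u_i\|^2$, and $c_{N+1}=0$. Let $j_t$ be the cell containing the $t$th noise query, chosen arbitrarily if all bumps vanish there.

At time $t$, reveal the following orthogonal projections:

- of each $\Theta_{ij_t}$ onto $K_i(t)\otimes\mathbb R^\kappa+\mathbb R^\kappa\otimes K_{i+1}(t)$;
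- of each $\Theta_i^{(b)}$ onto the span of tensors having a vector of $K_i(t)$ in all slots but one.

Both truncations are radial, so these projections determine the oracle's answer. The projections of $u_i\otimes u_{i+1}$ and $u_i^{\otimes b}$ have squared norms at most

$$c_i(t)+c_{i+1}(t)\qquad\text{and}\qquad b\,c_i(t)^{b-1}\le4c_i(t)^2.\tag{4.10}$$

For each tensor, the revealed subspaces increase with time. Given the $u_i$ and the past, the observation on the newly added orthogonal subspace is the projected signal plus fresh isotropic Gaussian noise. The noise variance per coordinate is $1/(\alpha\kappa)$ for the matrices and $\gamma'^2/\kappa$ for the other tensors. The bounds (4.10) also apply to these new signal components.

**Step 2: a censored experiment.** Put $\pi(t)=\lfloor(t-1)/L\rfloor$. Call site $i$ *ahead* at time $t$ if $i>\pi(t)k+1$. A site that is ahead was also ahead at all earlier times.

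Modify the experiment as follows. Whenever a joint $i$ is ahead and $c_i(t)>\theta$, omit the signal from the new observations of $\Theta_i^{(3)}$ and $\Theta_i^{(4)}$. Using the same Gaussian increments, the two experiments agree until censoring first occurs. We work in the censored experiment and write $\bar c_i(t)=\mathbb Ec_i(t)$.

**Step 3: an information recursion.** Let $i$ be ahead at time $t$. Compare the joint law of the hidden vectors and the first $t-1$ observations with a reference law in which every signal involving $u_i$ is omitted. Under the reference law, the observations are independent of $u_i$.

By (4.10), the Gaussian chain rule, and $\theta/\gamma'^2\le\alpha$,

$$\mathrm{KL}\le\frac{\alpha\kappa}2\sum_{t'<t}\big(\bar c_{i-1}+10\bar c_i+\bar c_{i+1}\big)(t').$$

Under the reference law, $K_i(t)$ is independent of $u_i$ and has dimension at most $t$. Represent $u_i$ as the direction of a standard Gaussian vector and apply Jensen's inequality to its squared length. This gives

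$$\mathbb E_{\rm ref}\,e^{\kappa c_i(t)/4}\le2^{t/2}.$$

The entropy inequality $\mathbb EX\le\mathrm{KL}+\log\mathbb E_{\rm ref}e^X$ of Donsker and Varadhan [9] now yields

$$\bar c_i(t)\le2\alpha\sum_{t'<t}\big(\bar c_{i-1}+10\bar c_i+\bar c_{i+1}\big)(t')+\frac{2t}\kappa.\tag{4.11}$$

**Step 4: solving the recursion.** Define

$$U(t)=1+27\alpha\sum_{t'<t}\max_ie^i\bar c_i(t').$$

Since $2(e+10+e^{-1})<27$, inequality (4.11) gives $e^i\bar c_i(t)\le U(t)$ at sites that are ahead. At other sites, $e^i\bar c_i(t)\le e^{\pi(t)k+1}$. Therefore

$$U(t+1)\le(1+27\alpha)\max\{U(t),e^{\pi(t)k+1}\}.$$

We have $U(1)=1$ and $(1+27\alpha)^L\le e^{k/2}$. Induction over blocks of $L$ queries gives $U(t)\le e^{\pi(t)k+1+k/2}$.

A joint that is ahead has $i\ge(\pi(t)+1)k$, so $\bar c_i(t)\le e^{1-k/2}$. By Markov's inequality and a union bound, censoring occurs with probability at most $T^2Le^{1-k/2}/\theta$.

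The last joint is ahead through time $TL$. Without censoring, the output therefore has $c_{Tk}\le1/200$. Condition (4.8) would require $c_{Tk}\ge1/196$. □

## 4.9 Proof of Theorem 3.2

For a length $\ell>0$, set

$$\varrho=7\max\{1,1/\ell\},\qquad f(\lambda,\xi)=10^3\varepsilon\ell\,\bar f(\lambda/\ell,\xi).$$

On $\mathcal G$, every $\varepsilon$-stationary point of $F$ gives a point $x=\lambda/\ell$ satisfying (4.8).

**Membership in the class.** Work on $\mathcal G$. For $1\le a\le p$ and $b\le r$, the term containing the bumps has $D^a_\lambda D^b_\xi$ derivative of norm at most

$$C(\varepsilon/\ell)k^2\sqrt n\,m^b(T\ell^2)^{1-a/2}.\tag{4.12}$$

The remaining quadratic terms have Hessian norm at most $C\varepsilon k^2/\ell$.

The cubic and quartic terms act on disjoint blocks. For $2\le a\le p$, their $a$th derivative is therefore bounded by the largest bound for a single block, namely

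$$C\varepsilon\ell^{1-a}\varrho^{4-a}\le C\varepsilon\max\{1,\ell^{-3}\}.$$

Finally, $g_0$ is independent of $\xi$ and has norm $10^3\varepsilon k^{3/2}$. The initial gap is at most $C\varepsilon\ell T$.

Thus both assumptions and the additional derivative bounds hold provided that, for a small constant $c$,

$$\varepsilon\le c\min\{1,\ell^3,k^{-3/2}\},\quad \varepsilon k^2m^{r+s/2}\le c\ell,\quad \varepsilon\ell T\le c,\quad T\ge\max\{k^3,\ell^{-2}\}.\tag{4.13}$$

**Choice of parameters.** Each of the following choices satisfies (4.13) for small $\varepsilon$.

(a) If $\nu\le1/2$, take

$$\ell=(\varepsilon/c)^{1/3},\quad T=\lfloor c/(\varepsilon\ell)\rfloor,\quad m=1,\quad k=\lfloor\sqrt{c\ell/\varepsilon}\rfloor.$$

Then $L\asymp k/\log k$, so $TL\gtrsim\varepsilon^{-5/3}/\log(1/\varepsilon)$.

(b) If $1/2<\nu<1$, keep these $\ell$ and $T$. Take $k=\lceil\log^2(1/\varepsilon)\rceil$ and the largest $m$ allowed by (4.13). Then $n\asymp(\ell/(\varepsilon k^2))^\nu$ and $L\asymp n/k^3$. Hence

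$$TL\gtrsim\varepsilon^{-(4+2\nu)/3}\log^{-C}(1/\varepsilon).$$

(c) If $\nu\ge1$, take $k=\lceil\log^2(1/\varepsilon)\rceil$, $T=k^3$, $\ell=c/(\varepsilon T)$, and again the largest allowed $m$. Then $TL\gtrsim\varepsilon^{-2\nu}\log^{-C}(1/\varepsilon)$.

In every case, $k\ge\log^2(1/\varepsilon)$, while $T$, $L$ and $1/\theta$ are polynomially bounded in $1/\varepsilon$. The probability in Lemma 4.2 therefore tends to zero.

Choose $\kappa\ge2TLe^N$ so large that $\Pr(\mathcal G)\ge9/10$. An algorithm with success probability $2/3$ on the class would succeed on our random instance with probability at least $3/5$. It must therefore use at least $TL$ queries.

**Bounded noise.** In case (a), $f$ does not depend on $\xi$. In case (b), taking $a=1$ and $b=0$ in (4.12) gives

$$\|g_\lambda(\xi)-\nabla F(\lambda)\|\le C\varepsilon k^2\sqrt{nT}\le C\varepsilon^{(1-\nu)/3}\log^C(1/\varepsilon)\le1.$$

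These two cases cover $s<2r$. □

# 5 Conclusion and Future Work

Under Assumptions 2.1 and 2.2, multi-level recycling attains the optimal dimension-free query exponent for every smoothness order and noise dimension. Integration error decaying faster than $N^{-1}$ beats the exponent of exact gradient descent. At the rate $N^{-2}$, integration no longer affects the exponent at all.

Our bounds leave a factor $\varepsilon^{-o(1)}$ unresolved, and we have not optimized constants or run experiments. It would be useful to obtain the lower bound in polynomial dimension, and to determine which concrete variational families are as hard as the full class.
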